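# Optimal Offline Contextual Bandits with Doubly Robust Bounds: Clipping and Forecasting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study off-policy selection in contextual bandits with unbounded importance weights. Ryu, Kwon, Koppe and Jun (2025) bounded the regret in terms of the variance of the comparator's importance-weighted reward, and asked for a doubly robust version and for the optimal rate. We answer both questions. First, we give a selection rule whose regret scales with the smallest doubly robust variance over a finite class of reward models. The rule needs no tuning, no moment assumption and no correct reward model, and the behavior policy need only be known to lie in a finite class. The sizes of the two classes enter only through two explicit integrals of the comparator's tail. Second, we prove a matching lower bound for every tail profile, which determines the minimax regret up to universal constants. We also show that the leading constant √2 of our bound is sharp.

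## 1 Introduction

In an offline contextual bandit, a behavior policy $\pi_{\rm ref}$ has produced a log of $n$ independent triples $(x_t,a_t,r_t)$, each consisting of a context, an action and a reward in $[0,1]$. *Off-policy selection* uses the log to choose a policy $\hat\pi$ from a finite class $\Pi$. The choice is judged by its *offline regret* $\mu(\pi^*)-\mu(\hat\pi)$, where $\mu$ is the expected reward and $\pi^*\in\Pi$ is a comparator.

The basic tool is the importance-weighted (IW) reward $\tilde r^\pi=w^\pi r$, where $w^\pi=\pi(a|x)/\pi_{\rm ref}(a|x)$. The weights may be very large for most candidates, so a useful guarantee should involve only those of $\pi^*$. Let $L\asymp\ln(|\Pi|/\delta)$, where $\delta$ is the failure probability. The main theorem of Ryu et al. (2025) shows that their betting-based rule, PUB, satisfies

$$\mu(\pi^*)-\mu(\hat\pi)\lesssim\sqrt{\frac{\mathbb V[\tilde r^{\pi^*}]\,(L+\ln n)}{n}}+\frac{\mu(\pi^*)(L+\ln n)}{n}.\tag{1.1}$$

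Ming et al. (2026) have since proved that the best constant bet in hindsight is valid without a penalty. Inserting their inequality into the analysis of PUB removes $\ln n$ from (1.1), and we take the result as the bound to beat. Ryu et al. raised three further questions: whether a doubly robust (DR) estimator gives similar or stronger bounds, what the optimal rate is, and whether an objective suitable for optimization can match the selection rate.

**Contributions.** First, we propose PCF (**P**essimism via **C**lipping and **F**orecasting). It takes a class $\mathcal F$ of reward models and a class $\mathcal B$ containing $\pi_{\rm ref}$. Let $\mathsf V(\pi^*,f)$ be the variance of the DR reward under the model $f$, and let $q$ be the upper quantile function of $\tilde r^{\pi^*}$. Theorem 3.2 bounds the regret of PCF by a constant times

$$\min_{f\in\mathcal F}\sqrt{\frac{\mathsf V(\pi^*,f)L}{n}}+\int_0^\eta q+\sqrt{\frac Ln\int_\eta^{\eta'}q^2},\qquad \eta\asymp\frac{L+\ln|\mathcal B|}{n},\quad \eta'-\eta\asymp\frac{\ln|\mathcal F|}{n}.\tag{1.2}$$

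In words, the top $\eta$ fraction of the IW rewards is lost, the next $\eta'-\eta$ fraction is charged its second moment, and the rest is charged only the DR variance.

With $\mathcal F=\{0\}$ and $\mathcal B=\{\pi_{\rm ref}\}$, the bound implies (1.1) without $\ln n$. The class $\mathcal F=\{0,1\}$ of two constant models uses no side information and can already improve the exponent of $n$. The table shows the guarantees for fixed $\Pi$ and $\delta$ when $\pi^*$ always earns reward 1 and its weights are not constant.

| Weights of $\pi^*$ | PUB | PUB with Ming et al. | PCF |
|---|---|---|---|
| bounded | $\sqrt{\ln n/n}$ | $n^{-1/2}$ | $n^{-1}$ |
| $\mathbb P(w>y)\lesssim y^{-p}$, $p>2$ | $\sqrt{\ln n/n}$ | $n^{-1/2}$ | $n^{-(1-1/p)}$ |

Second, we show that the guarantee of PCF is minimax optimal for every tail profile, including profiles with infinite variance (Theorem 3.4), and that its leading constant is sharp (Proposition 3.5).

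Finally, Section 4 answers the question on optimization, up to the choice of one hyperparameter. Appendix A discusses related work and the origins of the techniques we use.

**Notation.** We write $\mathbb V$ for variance, $\operatorname{sd}$ for standard deviation, $a\wedge b=\min\{a,b\}$, and $[y]_\tau$ for the projection of $y$ onto $[-\tau,\tau]$. The symbols $C$, $\lesssim$ and $\asymp$ involve only universal constants.

## 2 Problem Setting

The triples are i.i.d. from $p(x)\pi_{\rm ref}(a|x)p(r|x,a)$. Policies are densities with respect to a fixed $\sigma$-finite measure on actions, and $\sum_a$ denotes integration against it. The learner is given three finite lists, in which repetitions are allowed:

- the candidate policies $\Pi$;
- reward models $\mathcal F$, which are functions $f(x,a)\in[0,1]$ and include $f=0$;
- policies $\mathcal B$, one of which is $\pi_{\rm ref}$.

A policy $\pi$ is *covered* if $\pi(\cdot|x)\ll\pi_{\rm ref}(\cdot|x)$ for almost every $x$. We require this only of the comparator. With $f^\pi(x)=\sum_a\pi(a|x)f(x,a)$, the DR reward and its variance are

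$$\tilde r^{\pi,f}=w^\pi\,(r-f(x,a))+f^\pi(x),\qquad \mathsf V(\pi,f)=\mathbb V[\tilde r^{\pi,f}].$$

The choice $f=0$ gives the IW reward. The *tail profile* of $\pi$ is

$$q^\pi(u)=\inf\{y\ge0:\mathbb P(\tilde r^\pi>y)\le u\},\qquad u>0.$$

It is nonincreasing and vanishes for $u\ge1$. For $u$ uniform on $(0,1)$, $q^\pi(u)$ has the law of $\tilde r^\pi$.

## 3 Off-Policy Selection

We construct a lower confidence bound (LCB) for each policy and select the policy with the largest one.

### 3.1 A New Doubly Robust Lower Confidence Bound

DR rewards can be unbounded in both directions, so one-sided betting does not apply to them directly. We instead build a bounded score for each policy. The construction has two clipping levels. The reward model is chosen at a lower level than the one used to estimate the value, which keeps $\ln|\mathcal F|$ out of the clipping bias.

#### 3.1.1 Construction

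Split the log into folds of sizes $m,m,m,N$ with $2\le m\le N$. The default is $m=\lfloor n/4\rfloor$, for $n\ge 8$. Set

$$\ell=\ln\frac{12}\delta,\quad L=\ell+\ln|\Pi|,\quad \Lambda=L+\ln|\mathcal B|,\quad \Lambda'=\Lambda+\ln|\mathcal F|,\quad \eta=\frac\Lambda m,\quad\eta'=\frac{\Lambda'}m.$$

Let $\hat\rho$ maximize $\prod_t\rho(a_t|x_t)$ over $\rho\in\mathcal B$ on the first fold. For a bounded function $h(x,a)$, write $h^\circ=h-\sum_a\hat\rho(a|x)h(x,a)$. Each $\pi\in\Pi$ is then processed in four steps, one per fold.

**Step 1: clipping levels.** Let $\hat Y=\pi(a|x)r/\hat\rho(a|x)$, with $0/0=0$ and $c/0=\infty$ for $c>0$. Let $\hat Y_{(i)}$ be its $i$-th largest value on the first fold, or $0$ if $i>m$. With $k=\lceil72\Lambda\rceil$ and $k'=\lceil72\Lambda'\rceil$, put

$$M=4\hat Y_{(2k)},\qquad M'=4\hat Y_{(2k')}\le M.$$

If $M=0$, set the score $S$ to $0$ and go to Step 4.

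**Step 2: control variate.** Among the functions $h_{f,\rho}=[\pi f/\rho-f^\pi]_{M'}$ with $(f,\rho)\in\mathcal F\times\mathcal B$, let $\hat h$ minimize the sample variance of $\hat Y\wedge M'-h_{f,\rho}^\circ$. Put

$$z=\hat Y\wedge M-\hat h^\circ,\qquad \zeta=z/(3M)\in[-1,1].$$

**Step 3: forecasting.** The error in $\hat\rho$ can bias $z$ at first order. We remove this bias by defensive forecasting (Vovk et al., 2005), predicting $\zeta$ so that no member of a pool of gamblers becomes rich.

The gamblers are indexed by $0$ and by $(\rho,\pm)$ for $\rho\in\mathcal B$, and each starts with wealth $\mathsf W_0=1$. Let $g_\rho=(\rho-\hat\rho)/(\rho+\hat\rho)$. In round $t=1,\dots,m$, define the functions

$$G_t=\sum_{\rho\in\mathcal B}\frac{\mathsf W^{\rho,+}_{t-1}-\mathsf W^{\rho,-}_{t-1}}{\mathsf W^0_{t-1}}\,g_\rho,\qquad \phi_t=[G_t+b_t]_1,\qquad e_t=\zeta-\phi_t.$$

Here $b_t(x)$ is the smallest root in $[-1,1]$ of $b=\sum_a\hat\rho(a|x)[G_t(x,a)+b]_1$. A root exists by the intermediate value theorem, and it gives $\phi_t^\circ=\phi_t-b_t$.

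Gambler $(\rho,\pm)$ stakes $\nu_t=\pm g_\rho$, which tests for bias. Gambler $0$ stakes $\nu_t=-\phi_t^\circ$, which tests for an increase in variance. Each wealth is multiplied by $1+\nu_te_t/32$, evaluated at the $t$-th triple of the fold. The final score is

$$S=z-\frac{3M}{m}\sum_{t=1}^m\phi_t^\circ\ \in[-9M,9M].$$

When $\pi_{\rm ref}$ is known, this step leaves $z$ unchanged.

**Step 4: the bound.** Let $\bar S$ and $\hat\sigma^2$ be the sample mean and unbiased sample variance of $S$ on the last fold. Define

$$\hat\mu_{\rm PCF}(\pi)=\bar S-\hat\sigma\sqrt{2L/N}-500M\eta.$$

#### 3.1.2 Finite-Sample Guarantees

For a covered policy $\pi$, define

$$\Gamma(\pi)=\inf_{f,A}\left\{\operatorname{sd}(\tilde r^{\pi,f}-A)\,\frac{\sqrt{2L}+\sqrt{2\ell}}{\sqrt N}+C\,\mathbb E|A|\right\}+C\int_0^\eta q^\pi+C\sqrt{\frac LN\int_\eta^{\eta'}(q^\pi)^2}.$$

The infimum is over $f\in\mathcal F$ and integrable functions $A$ of $(x,a,r)$. The choice $A=0$ gives the DR variance. Other choices discard part of the DR reward at the price of its $L_1$ norm, so $\Gamma$ is finite even when every DR variance is infinite.

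**Theorem 3.1 (Validity and width).** *There is a universal constant $C$ with the following property. For any covered $\pi^*\in\Pi$, with probability at least $1-\delta$,*

$$\hat\mu_{\rm PCF}(\pi)\le\mu(\pi)\ \text{ for all }\pi\in\Pi,\qquad \mu(\pi^*)-\hat\mu_{\rm PCF}(\pi^*)\le\Gamma(\pi^*).$$

### 3.2 Selection with Pessimism via Clipping and Forecasting

PCF selects $\hat\pi\in\arg\max_{\pi\in\Pi}\hat\mu_{\rm PCF}(\pi)$.

**Theorem 3.2 (Selection).** *With probability at least $1-\delta$, every covered $\pi^*\in\Pi$ satisfies*

$$\mu(\pi^*)-\mu(\hat\pi)\le\Gamma(\pi^*).$$

The default split and $A=0$ give (1.2). If the comparator's weights happen to be at most $w_{\max}$, the regret is at most a constant times

$$\min_{f\in\mathcal F}\sqrt{\frac{\mathsf V(\pi^*,f)L}n}+\frac{w_{\max}}n\Big(L+\ln|\mathcal B|+\sqrt{L\ln|\mathcal F|}\Big).$$

The rule does not need to know $w_{\max}$, and the other candidates may have arbitrary weights. If $\mathcal F$ contains the mean reward function, the leading variance is the semiparametric efficiency bound. If it contains the constant $1$, we obtain a small-loss bound, since $\mathsf V(\pi^*,1)\le w_{\max}(1-\mu(\pi^*))$.

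For finite variance and large $n$, Ryu et al. also give a refined bound in terms of the smoothed variance

$$\mathbb W_b[Y]=\mathbb E\left[\frac{(Y-\mathbb EY)^2}{1+b(Y-\mathbb EY)/\mathbb EY}\right].$$

Up to constants, Theorem 3.2 contains both of their bounds, without $\ln n$ and without those two conditions.

**Corollary 3.3.** *Let $\mathcal F=\{0\}$ and $\mathcal B=\{\pi_{\rm ref}\}$, and use the default split. For a covered $\pi^*$ with $\mu=\mu(\pi^*)>0$,*

$$\Gamma(\pi^*)\lesssim\sqrt{\frac{\mathbb V[\tilde r^{\pi^*}]L}{n}}+\frac{\mu L}n\qquad\text{and}\qquad\Gamma(\pi^*)\lesssim\inf_{0<b<1}\Big\{\frac b\mu\mathbb W_b[\tilde r^{\pi^*}]+\frac\mu b\frac Ln\Big\}.$$

Our constant $C$ is large. However, the maximum of two valid LCBs is valid once their failure probabilities are added. Maximizing the larger of our LCB and that of PUB therefore attains the better of the two guarantees, constants included.

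### 3.3 Optimality

A *profile* is a nonincreasing function $Q:(0,\infty)\to[0,\infty)$ that vanishes on $[1,\infty)$ and has $0<\int Q\le1$. Every nonzero $q^\pi$ is a profile.

Fix a profile $Q$, a number $v\ge0$, and integers $K,F\ge2$ and $B\ge1$. Consider all problems with $|\Pi|=K$, $|\mathcal F|=F$ and $|\mathcal B|=B$ in which some optimal policy $\pi^*\in\Pi$ is covered and satisfies

$$q^{\pi^*}\le Q,\qquad \min_{f\in\mathcal F}\mathsf V(\pi^*,f)\le v.$$

Let $\mathsf R_n$ be the infimum of the numbers $t$ for which some selection rule has regret at most $t$ with probability at least $1-\delta$ on each of these problems.

**Theorem 3.4 (Minimax regret).** *Let $n\ge8$ and $\delta\le1/20$. Put $\varepsilon=\ln(K/\delta)/n$, $\varepsilon_1=\varepsilon+(\ln B)/n$ and $\varepsilon_2=\varepsilon_1+(\ln F)/n$. Then*

$$\mathsf R_n\asymp\sqrt{\varepsilon\Big(v\wedge\int_{\varepsilon_1}^\infty Q^2\Big)}+\int_0^{\varepsilon_1}Q+\sqrt{\varepsilon\int_{\varepsilon_1}^{\varepsilon_2}Q^2}.$$

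*PCF with the default split attains this rate without knowing $Q$ or $v$.*

The case $B=1$ is that of a known behavior policy. The leading constant is also optimal, already in the setting of Ryu et al.

**Proposition 3.5 (Leading constant).** *Fix an integer $J\ge2$ and $\delta=1/(2J)$, and let $K\to\infty$ with $(\ln K)/n\to0$. There are problems with $J$ actions, $K$ policies, a known uniform behavior policy, $\mathcal F=\{0\}$ and a common value $\mathsf V$ of $\mathsf V(\pi^*,0)$, such that:*

1. *On one of them, any given rule has regret at least $((1-1/J)^2-o(1))\sqrt{2\mathsf V\ln K/n}$ with probability greater than $\delta$.*
2. *On all of them, $\Gamma(\pi^*)\le(1+o(1))\sqrt{2\mathsf V\ln K/n}$ for $m=\lceil n^{3/4}(\ln K)^{1/4}\rceil$.*

## 4 Off-Policy Learning

PCF treats the candidates one at a time. For gradient-based training one prefers a single sum over the log. For $\beta>0$, consider

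$$(\hat\pi_\beta,\hat\rho_\beta)\in\arg\max_{\pi\in\Pi,\ \rho\in\mathcal B}\ \sum_{t=1}^n\ln\big(\rho(a_t|x_t)+\beta\,\pi(a_t|x_t)\,r_t\big).\tag{4.1}$$

For $\mathcal B=\{\pi_{\rm ref}\}$, this is the logarithmic smoothing objective of Sakhi et al. (2024), up to an additive term that does not depend on $\pi$.

**Theorem 4.1 (Learning).** *Let $\pi^*\in\Pi$ be covered and let $\mu=\mu(\pi^*)$. With probability at least $1-\delta$,*

$$\mu-\mu(\hat\pi_\beta)\le\beta\,\mathbb E\left[\frac{(\tilde r^{\pi^*}-\mu)^2}{1+\beta\tilde r^{\pi^*}}\right]+\Big(\frac1\beta+\mu\Big)\frac1n\ln\frac{4|\Pi||\mathcal B|}{\delta^2}.$$

The learning bounds of Sakhi et al. and Ryu et al. have an uncentered second moment in the first term. With $b=\beta\mu/(1+\beta\mu)$, our first term equals $(b/\mu)\mathbb W_b[\tilde r^{\pi^*}]$, and $1/\beta+\mu=\mu/b$. Thus (4.1), at the best $\beta$, matches the refined selection guarantee of PUB.

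## 5 Conclusion

We have determined the minimax regret of off-policy selection in terms of the comparator's DR variance and tail profile, and given one rule that adapts to both. The results are theoretical. The lower-order constants are not optimized, we report no experiments, and our LCB, unlike that of PUB, is for a fixed sample size. It remains open whether an objective as simple as (4.1) can attain the full DR rate, and what the optimal rate is when $\mathcal B$ only approximates $\pi_{\rm ref}$.

## Appendix A. Related Work

**Pessimism with importance weights.** Variance-penalized policy learning goes back to Swaminathan and Joachims (2015). Jin et al. (2022) gave data-dependent guarantees without uniform overlap. Gabbianelli et al. (2024), Sakhi et al. (2024) and Ryu et al. (2025) gave successively stronger deterministic bounds that involve only the comparator. Behnamnia et al. (2025) treat heavy tails under a moment condition on all candidates. The removal of $\ln n$ follows from Ming et al. (2026), and we do not claim it as new.

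**Doubly robust methods.** Dudík et al. (2011) brought DR estimation to contextual bandits, and Athey and Wager (2021) obtained regret bounds with the efficient variance under overlap. Su et al. (2020) and Mehrabi and Wager (2024) study shrunk or truncated DR estimators for evaluation. Waudby-Smith et al. (2022) truncate the reward model to obtain valid DR betting bounds, without a finite-sample regret rate. Mou et al. (2022) study the finite-sample cost of learning the reward model in evaluation. We know of no earlier bound of the form (1.2) and no lower bound for arbitrary tail profiles.

**Origins of the construction.** Clipping at an order statistic appears in Bottou et al. (2013) and in the trimmed mean of Lugosi and Mendelson (2021). Choosing the reward model to minimize variance is the approach of Cao et al. (2009) and Farajtabar et al. (2018). Step 4 is the empirical Bernstein bound of Maurer and Pontil (2009).

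Step 3 enforces multiaccuracy against a class of propensities, an idea used by Kim et al. (2022). It does so through an online-to-batch conversion, as in Gupta et al. (2021) and, with second-order bounds, Okoroafor (2026). Under overlap, estimators whose remainder is the square of one nuisance error were given by Wang and Shah (2020) for sparse propensity models and by Gu et al. (2026) for general outcome classes. The mixtures in our lower bound are a second-moment form of soft covering (Wyner, 1975).

## Appendix B. Deferred Proofs for Off-Policy Selection

Expectations, standard deviations and norms of data-dependent functions refer to a fresh triple, with the function held fixed. We write $\hat{\mathbb E}$ when the action of that triple is drawn from $\hat\rho$. Let

$$\Delta(\rho)=\mathbb E\sum_a\frac{(\pi_{\rm ref}-\rho)^2}{\pi_{\rm ref}+\rho},\qquad\Delta=\Delta(\hat\rho),\qquad g=g_{\pi_{\rm ref}}.$$

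We use Theorems 3 and 10 of Maurer and Pontil (2009) in the following form. Take $j\ge2$ i.i.d. copies of a variable $X$ lying in an interval of length $R$, with sample mean $\bar X$ and unbiased sample variance $\hat\sigma^2$. Each of the four inequalities

$$\pm(\bar X-\mathbb EX)\le\operatorname{sd}(X)\sqrt{2s/j}+Rs/(3j),\qquad\pm(\hat\sigma-\operatorname{sd}(X))\le2R\sqrt{s/j}\tag{B.1}$$

fails with probability at most $e^{-s}$.

We also use the Chernoff bounds for a binomial variable $X$. If $\mathbb EX\le\lambda$, then $\mathbb P(X\ge2\lambda)\le e^{-\lambda/3}$. If $\mathbb EX\ge\lambda$, then $\mathbb P(X\le\lambda/2)\le e^{-\lambda/8}$. The technical lemmas are in Appendix B.5.

### B.1 Proof of Theorem 3.1 (Validity and Width)

We prove one lemma for each of the first three folds. For the comparator, write $Y=\tilde r^{\pi^*}$, $q=q^{\pi^*}$ and

$$T=\int_0^\eta q,\qquad U^2=\int_0^{\eta'}(q\wedge q(\eta))^2=\eta\,q(\eta)^2+\int_\eta^{\eta'}q^2.$$

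**Lemma B.1.** *With probability at least $1-3e^{-L}$, we have $\Delta\le4\eta$, and the clipping levels of $\pi^*$ satisfy*

$$2q(438\eta)\le M\le8q(\eta),\qquad2q(438\eta')\le M'\le8q(\eta').$$

*Proof.* Since $(s-t)^2/(s+t)\le2(\sqrt s-\sqrt t)^2$, we have $\mathbb E\sqrt{\rho/\pi_{\rm ref}}\le1-\Delta(\rho)/4$. By Markov's inequality, the likelihood of $\rho$ is at least that of $\pi_{\rm ref}$ with probability at most $e^{-m\Delta(\rho)/4}$. A union bound gives $\Delta\le4\eta$, except with probability $e^{-L}$.

Call a round *bad for $\rho$* if $\rho/\pi_{\rm ref}\notin[1/2,2]$ at its context and action. In such a round $|\pi_{\rm ref}-\rho|/(\pi_{\rm ref}+\rho)\ge1/3$, so a round is bad with probability at most $9\Delta(\rho)$. If $\Delta(\rho)\le4\eta$, the expected number of bad rounds is at most $36\Lambda\le k/2$. Hence, except with probability $|\mathcal B|e^{-k/6}\le e^{-L}$, every such $\rho$ has at most $k$ bad rounds. Applying this to $\hat\rho$ gives

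$$\tfrac12Y_{(3k)}\le\hat Y_{(2k)}\le2Y_{(k)},$$

and the same holds with $k'\ge k$ in place of $k$.

For $u<1$ we have $\mathbb P(Y>q(u))\le u\le\mathbb P(Y\ge q(u))$, and for $u\ge1$ we have $q(u)=0$. By the Chernoff bounds, each of

$$Y_{(k)}\le q(k/(2m)),\qquad Y_{(3k)}\ge q(6k/m)$$

fails with probability at most $e^{-k/6}$, and likewise for $k'$. These four probabilities sum to at most $e^{-L}$. The claim follows from $72\Lambda\le k\le73\Lambda$ and $72\Lambda'\le k'\le73\Lambda'$. ∎

A nonnegative nonincreasing function $\psi$ satisfies $\int_0^{cs}\psi\le c\int_0^s\psi$ for $c\ge1$. On the event of Lemma B.1, we therefore have

$$M\eta+\mathbb E(Y-M/2)_+\lesssim T,\qquad M^2\eta+M'^2\eta'+\mathbb E\big[(Y\wedge M)^2\mathbf 1\{Y>M'\}\big]\lesssim U^2.\tag{B.2}$$

Pointwise, $M'(Y-M')_+\le M(Y-M)_++(Y\wedge M)^2\mathbf 1\{Y>M'\}$. Consequently,

$$M'\,\mathbb E(Y-M')_+\lesssim MT+U^2.\tag{B.3}$$

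**Lemma B.2.** *Condition on a first fold in the event of Lemma B.1. With probability at least $1-2e^{-L}$, the function $z$ built for $\pi^*$ satisfies, for all $f\in\mathcal F$ and all integrable $A$,*

$$\operatorname{sd}(z)\le\operatorname{sd}(\tilde r^{\pi^*,f}-A)+C\Big(U+\sqrt{M(T+\mathbb E|A|)}\Big).$$

*Proof.* Each variable compared in Step 2 lies in an interval of length $5M'$. By (B.1) with $s=\Lambda'$, all their sample standard deviations are within $10M'\sqrt{\eta'}$ of the true ones, except with probability $2e^{-L}$. On this event, for any $f$ and $\bar h=h_{f,\pi_{\rm ref}}$,

$$\operatorname{sd}(z)\le\operatorname{sd}(\hat Y\wedge M'-\bar h^\circ)+20M'\sqrt{\eta'}+\|\hat Y\wedge M-\hat Y\wedge M'\|_2.$$

By Lemma B.4(b,c), replacing $\hat Y$ by $Y$ and $\bar h^\circ$ by $\bar h-\mathbb E[\bar h|x]$ changes the right side by $O(M\sqrt\eta)$. Then (B.2) gives

$$\operatorname{sd}(z)\le\operatorname{sd}\big(Y\wedge M'-\bar h+\mathbb E[\bar h|x]\big)+CU.$$

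Now $\bar h=[h]_{M'}$ for $h=w^{\pi^*}f-f^{\pi^*}$. Coverage gives $\mathbb E[h|x]=0$, and $Y-h=\tilde r^{\pi^*,f}$. Apply Lemma B.5 with $y=Y\wedge M'$, $\tau=M'$, and $A-(Y-M')_+$ in place of $A$. It bounds the last standard deviation by

$$\operatorname{sd}(\tilde r^{\pi^*,f}-A)+\sqrt{5M'\big(\mathbb E|A|+\mathbb E(Y-M')_+\big)}.$$

Inequality (B.3) completes the proof. ∎

**Lemma B.3.** *Condition on the first two folds and suppose that $\Delta\le4\eta$. For each $\pi\in\Pi$, with probability at least $1-3e^{-L}$,*

$$\big|\mathbb ES-\hat{\mathbb E}[\hat Y\wedge M]\big|\le414M\eta,\qquad\operatorname{sd}(S)\le\operatorname{sd}(z)+51M\sqrt\eta.$$

*Proof.* If $M=0$, then $z=S=0$ and there is nothing to prove. Assume $M>0$.

*Wealth.* We have $|\nu_t|\le2$ and $|e_t|\le2$, so all wealths stay positive. In round $t$, their sum changes by

$$\tfrac1{32}\mathsf W^0_{t-1}\,(G_t+b_t-\phi_t)(\zeta-\phi_t).$$

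This is nonpositive, because $\phi_t$ is the projection of $G_t+b_t$ onto an interval containing $\zeta$. Every final wealth is therefore at most $2|\mathcal B|+1$.

Fix a gambler and put $X_t=\nu_te_t/32$. Since $1/(1+X)\le1-X+2X^2$ for $|X|\le1/2$, the process

$$\exp\Big(\sum_{s\le t}\mathbb E[X_s-2X_s^2]\Big)\Big/\mathsf W_t$$

is a nonnegative supermartingale starting at 1. Here $\mathbb E[X_s-2X_s^2]$ is determined by the rounds before $s$. By Markov's inequality, with probability at least $1-e^{-L}$,

$$\sum_{t=1}^m\mathbb E[X_t-2X_t^2]\le\ln(2|\mathcal B|+1)+L\le2\Lambda.$$

Writing $\overline{\mathbb E}=\frac1m\sum_t\mathbb E$ and using $e_t^2\le4$, we obtain

$$\overline{\mathbb E}[\nu_te_t]\le64\eta+\tfrac14\overline{\mathbb E}[\nu_t^2].\tag{B.4}$$

Assume (B.4) for the three gamblers $(\pi_{\rm ref},+)$, $(\pi_{\rm ref},-)$ and $0$.

*Bias.* Let $\bar e=\frac1m\sum_te_t$. Since $\mathbb Eg^2\le\Delta\le4\eta$, the first two gamblers give $|\mathbb E[g\bar e]|\le65\eta$. The function $S/(3M)$ differs from $\bar e$ by a function of $x$ alone. Lemma B.4(a) thus gives

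$$|\mathbb ES-\hat{\mathbb E}S|\le3M(130\eta+2\Delta)\le414M\eta.$$

Moreover, $\hat{\mathbb E}S=\hat{\mathbb E}[\hat Y\wedge M]$, because $\hat{\mathbb E}h^\circ=0$ for every bounded $h$.

*Variance.* Let $c=\mathbb E\zeta$. From $\zeta-c=e_t+\phi_t^\circ+(b_t-c)$ we get

$$(\zeta-\phi_t^\circ-c)^2=(\zeta-c)^2-2\phi_t^\circ e_t-(\phi_t^\circ)^2-2\phi_t^\circ(b_t-c).$$

Gambler $0$ gives $\overline{\mathbb E}[-2\phi_t^\circ e_t]\le128\eta+\frac12\overline{\mathbb E}[(\phi_t^\circ)^2]$. The function $\phi_t^\circ(b_t-c)$ is bounded by 4 and has mean zero under $\hat{\mathbb E}$. Lemma B.4(a) and Cauchy–Schwarz yield

$$2\big|\mathbb E[\phi_t^\circ(b_t-c)]\big|\le8\sqrt\Delta\,\|\phi_t^\circ\|_2+8\Delta\le\tfrac12\|\phi_t^\circ\|_2^2+40\Delta.$$

The quadratic terms in $\phi_t^\circ$ cancel, leaving $\overline{\mathbb E}[(\zeta-\phi_t^\circ-c)^2]\le\mathbb V[\zeta]+288\eta$. By Jensen's inequality, $\mathbb V[S]\le\mathbb V[z]+288(3M)^2\eta$, which implies the second claim. ∎

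**Completing the proof.** Assume the events of Lemmas B.1 and B.2, and that of Lemma B.3 for every $\pi$. On the last fold, apply (B.1) with $R=18M$ as follows:

- For every $\pi$, bound $\bar S$ from above and $\hat\sigma$ from below, with $s=L$.
- For $\pi^*$, bound $\bar S$ from below with $s=\ell$, and $\hat\sigma$ from above with $s=L$.

The total failure probability is at most $(3+2+3+2+2)e^{-\ell}=\delta$.

Since $L/N\le\eta$ and $6+36\sqrt2\le57$, every $\pi$ satisfies

$$\bar S-\hat\sigma\sqrt{2L/N}\le\mathbb ES+57M\eta\le\hat{\mathbb E}[\hat Y\wedge M]+471M\eta.$$

Lemma B.4(d) now gives $\hat\mu_{\rm PCF}(\pi)\le\mu(\pi)$.

For $\pi^*$, the opposite deviations give

$$\mu(\pi^*)-\hat\mu_{\rm PCF}(\pi^*)\le\mu(\pi^*)-\mathbb ES+\operatorname{sd}(S)\frac{\sqrt{2L}+\sqrt{2\ell}}{\sqrt N}+557M\eta.$$

By Lemmas B.3 and B.4(d), $\mu(\pi^*)-\mathbb ES\le\mathbb E(Y-M/2)_++418M\eta$. By (B.2), this term and $557M\eta$ are both $O(T)$. Lemmas B.2 and B.3, together with $M\sqrt\eta\lesssim U$, give

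$$\operatorname{sd}(S)\le\operatorname{sd}(\tilde r^{\pi^*,f}-A)+C\Big(U+\sqrt{M(T+\mathbb E|A|)}\Big).$$

Finally, $L/N\le\eta$, $\eta q(\eta)\le T$ and $M\eta\le8T$ imply

$$U\sqrt{\frac LN}\le T+\sqrt{\frac LN\int_\eta^{\eta'}q^2},\qquad\sqrt{\frac LN\,M(T+\mathbb E|A|)}\le\sqrt8\,(T+\mathbb E|A|).$$

Using $\ell\le L$ and taking the infimum over $f$ and $A$ proves the theorem. ∎

### B.2 Proofs of Theorem 3.2 and Corollary 3.3 (Regret of PCF)

*Theorem 3.2.* Let $\pi^\dagger$ maximize the deterministic quantity $\mu-\Gamma$ over the covered policies. On the event of Theorem 3.1 for $\pi^\dagger$, every covered $\pi^*$ satisfies

$$\mu(\hat\pi)\ge\hat\mu_{\rm PCF}(\hat\pi)\ge\hat\mu_{\rm PCF}(\pi^\dagger)\ge\mu(\pi^\dagger)-\Gamma(\pi^\dagger)\ge\mu(\pi^*)-\Gamma(\pi^*).\qquad∎$$

*Corollary 3.3.* Here $\eta'=\eta\asymp L/n$. Cauchy–Schwarz gives $T\le\mu\eta+\sqrt{\mathbb V[Y]\eta}$, so $A=0$ yields the first bound.

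For the second, put $\lambda=b/\mu$, $X=Y-\mu$ and $A=X\mathbf 1\{X>1/\lambda\}$. We have $1+\lambda X\le2\lambda X$ when $X>1/\lambda$, and $0<1+\lambda X\le2$ otherwise. Hence

$$\mathbb EA\le2\lambda\mathbb W_b[Y],\qquad\mathbb E(X-A)^2\le2\mathbb W_b[Y].$$

Also $Y\le2/\lambda+A$, so $T\le2\eta/\lambda+\mathbb EA$. Since $\sqrt{\eta\mathbb W_b[Y]}\le\lambda\mathbb W_b[Y]+\eta/\lambda$, we conclude that $\Gamma(\pi^*)\lesssim\lambda\mathbb W_b[Y]+\eta/\lambda$. ∎

### B.3 Proof of Theorem 3.4 (Minimax Regret)

**Upper bound.** The default split gives $L/N\lesssim\varepsilon$, $\varepsilon_1\le\eta\lesssim\varepsilon_1$ and $\eta'-\eta\le8(\varepsilon_2-\varepsilon_1)$. By monotonicity of $Q$,

$$T\lesssim\int_0^{\varepsilon_1}Q,\qquad\int_\eta^{\eta'}q^2\le8\int_{\varepsilon_1}^{\varepsilon_2}Q^2.$$

Taking $A=0$ in $\Gamma$ gives the bound with $v$. Taking $f=0$ and $A=(Y-q(\eta))_+$ gives $\mathbb EA\le T$ and $\mathbb V[Y-A]\le\eta q(\eta)^2+\int_{\varepsilon_1}^\infty Q^2$. This yields the other branch of the minimum.

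**A family of hard problems.** It suffices to bound $\mathsf R_n$ from below by each term separately, and terms that vanish can be skipped. We pad the three lists by repetition when necessary.

Actions are triples $a=(j,u,\omega)\in\{1,2\}\times(0,1)\times[0,1)$, with the uniform distribution as reference measure. We call $j$ the *slot*. The context is $x=(s_1,\dots,s_K,\xi_1,\dots,\xi_I)$. Its coordinates are independent, with $s_k$ uniform on $\{1,2\}$ and $\xi_i$ uniform on $[0,1)$. Write $\xi\oplus\omega=(\xi+\omega)\bmod1$. The behavior policy is uniform except in Case 4.

Take a function $0\le H\le Q$ with $\bar H=\int H>0$. Policy $\pi_k$ plays slot $s_k$, draws $u$ with density $H/\bar H$, and draws $\omega$ uniformly. Rewards have the form $r=y\bar H/2$ with $y\in\{0,1\}$. Then

$$\tilde r^{\pi_k}=H(u)\,y\,\mathbf 1\{j=s_k\}\le Q(u),$$

so $q^{\pi_k}\le Q$.

Let $\alpha=(\varepsilon\wedge1)/32$, and take $d:(0,1)\to[0,1/2]$ with $\int d^2\le\alpha/4$. Under $P_0$, the bit $y$ is fair at every action. Under $P_k$, it has mean $1/2+d(u)$ in slot $s_k$ and is fair in the other slot. Thus

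$$\chi^2(P_k\|P_0)=2\int d^2\le\frac{\varepsilon\wedge1}{64}.$$

Any other policy plays slot $s_k$ with probability $1/2$, so under $P_k$ its regret is

$$\tfrac14\int Hd.\tag{B.5}$$

By Lemma B.6, every rule incurs this regret with probability greater than $2\delta$ under some $P_k$.

**Case 1: the extreme tail.** Take $H=Q\mathbf 1\{u\le\alpha\}$ and $d=\frac12\mathbf 1\{u\le\alpha\}$. Under $P_k$, policy $\pi_k$ always earns $\bar H/2$. With $\mathcal F=\{0,\bar H/2\}$, its smallest DR variance is zero. By (B.5),

$$\mathsf R_n\ge\tfrac18\int_0^\alpha Q\gtrsim\int_0^\varepsilon Q.$$

In Cases 2 and 3 we may assume that $\varepsilon<1$ and $Q(\alpha)>0$, since otherwise both square-root terms vanish. For $\gamma\in[\alpha,1]$, define

$$Q_\gamma=(Q\wedge Q(\alpha))\mathbf 1\{u\le\gamma\},\qquad d=\frac{\sqrt\alpha\,Q_\gamma}{4\|Q_\gamma\|_2}.$$

Then $\int d^2=\alpha/16$, and $d\le1/4$ because $\|Q_\gamma\|_2\ge\sqrt\alpha\,Q(\alpha)$. For $H=\theta Q_\gamma$ with $0<\theta\le1$, the regret (B.5) equals $\theta\sqrt\alpha\|Q_\gamma\|_2/16$.

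**Case 2: the variance.** Take $\gamma=1$ and $\theta=1\wedge(\sqrt v/\|Q_1\|_2)$. Then $\mathsf V(\pi_k,0)\le\|H\|_2^2\le v$. Since $\|Q_1\|_2^2\ge\int_{\varepsilon_1}^\infty Q^2$, we obtain the first term of the theorem.

**Case 3: the reward models.** If $\ln F\le4\ln(K/\delta)$, the third term is at most $2\varepsilon Q(\varepsilon_1)\le2\int_0^\varepsilon Q$, which Case 1 covers. Otherwise take $\gamma=1\wedge((\ln F)/n)$, $\theta=1$ and $I=F-1$. Let $\mathcal F$ consist of $0$ and the models

$$f_i(x,a)=\tfrac{\bar H}2\,\mathbf 1\{\xi_i\oplus\omega<1/2+d(u)\},\qquad 1\le i\le I.$$

Define $P_{k,i}$ like $P_k$, except that $r=f_i(x,a)$ whenever $j=s_k$ and $u\le\gamma$. Averaging over $\omega$ shows that all policy values are unchanged and that $f_i^{\pi_k}$ is constant. Hence $\mathsf V(\pi_k,f_i)=0$ under $P_{k,i}$.

Consider the likelihood ratio $\lambda_i=dP_{k,i}/dP_k$. It equals 1 outside the event $\{j=s_k,u\le\gamma\}$, which has probability $\gamma/2$. On that event it equals $\mathbf 1\{r=f_i(x,a)\}/P_k(y|x,a)$. Under $P_k$, conditionally on everything except the $\xi$'s, the $\lambda_i$ are independent with mean 1. Also $\mathbb E\lambda_i^2=1+\gamma/2$. Lemma B.7 gives

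$$\chi^2\Big(\tfrac1I\sum_iP_{k,i}^n\,\Big\|\,P_k^n\Big)\le\frac{\sqrt F-1}{F-1}\le F^{-1/2}\le\delta^2.$$

The total variation distance is thus at most $\delta/2$, so every rule errs with probability greater than $\delta$ under some $P_{k,i}$. Finally, $Q(u)\wedge Q(\alpha)\ge Q(u+\varepsilon_1)$ implies $\|Q_\gamma\|_2^2\ge\int_{\varepsilon_1}^{\varepsilon_2}Q^2$. This gives the third term.

**Case 4: the behavior policy.** Suppose $B\ge2$. Take $I=\lfloor B/2\rfloor$, $\gamma=1\wedge((\ln B)/(4n))$, $H=Q\mathbf 1\{u\le\gamma\}$ and $\mathcal F=\{0,\bar H/2\}$. There are now two candidates $\pi_1,\pi_2$, and $\pi_k$ always plays slot $k$. Let $P_0$ have uniform behavior and $y\equiv1$.

For $k\in\{1,2\}$ and $i\le I$, obtain $P_{k,i}$ by modifying $P_0$ on $\{j\ne k,u\le\gamma\}$:

- where $\xi_i\oplus\omega<1/2$, set $y=0$ and set the behavior density to $0$;
- on the rest of that set, keep $y=1$ and set the behavior density to $2$.

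These $2I$ behavior policies form $\mathcal B$. Under $P_{k,i}$, policy $\pi_k$ is optimal and covered, has profile at most $Q$, and has zero DR variance under the model $\bar H/2$. The other candidate has regret $\bar H/4$.

The likelihood ratio $dP_{k,i}/dP_0$ is the behavior density. For fixed $k$, these ratios are independent with mean 1 given the action, and each has second moment $1+\gamma/2$. By Lemma B.7, the mixture of the $P_{k,i}^n$ over $i$ has $\chi^2$-divergence from $P_0^n$ at most

$$\frac{B^{1/8}-1}{I}\le\frac{(B-1)/8}{(B-1)/2}=\frac14.$$

Its total variation distance from $P_0^n$ is therefore at most $1/4$. Under $P_0^n$, a rule misses one of the two candidates with probability at least $1/2$. It therefore errs with probability at least $1/4>\delta$ under some $P_{k,i}$. Hence $\mathsf R_n\gtrsim\int_0^{(\ln B)/n}Q$, which together with Case 1 gives $\mathsf R_n\gtrsim\int_0^{\varepsilon_1}Q$. ∎

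### B.4 Proof of Proposition 3.5 (Leading Constant)

Let the context $(s_1,\dots,s_K)$ be uniform on $\{1,\dots,J\}^K$, and let $\pi_k$ play $s_k$. Put $d=(1-1/J)\sqrt{2\ln K/n}$. Under $P_0$, all rewards are Bernoulli with mean $1/J$. Under $P_k$, the mean at action $s_k$ is raised to $1/J+d$.

Then $\mathsf V\to1-1/J^2$, every wrong choice has regret $(1-1/J)d$, and

$$n\,\mathrm{KL}(P_k\|P_0)=(1+o(1))\frac{nd^2}{2(1-1/J)}=(1-1/J+o(1))\ln K.$$

By Fano's inequality, every rule errs with probability at least $1/J-o(1)>\delta$ under some $P_k$. This proves the first claim.

For the stated $m$, we have $N\sim n$, $L\sim\ln K$, $\ell=O(1)$ and $\eta'=\eta$. Moreover $T\le J\eta=O(J(\ln K/n)^{3/4})$. Taking $A=0$ proves the second claim. ∎

### B.5 Technical Lemmas

**Lemma B.4 (Changing the behavior policy).** *For $\tau\ge0$ and any policy $\pi$:*

*(a) $\mathbb Eg^2\le\Delta$, and $|\mathbb E\varphi-\hat{\mathbb E}\varphi-2\mathbb E[g\varphi]|\le\tau\Delta$ whenever $|\varphi(x,a,r)|\le\tau$.*

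*(b) $\|\hat Y\wedge\tau-\tilde r^\pi\wedge\tau\|_2\le2\tau\sqrt\Delta$.*

*(c) $\|h^\circ-h+\mathbb E[h|x]\|_2\le\tau\sqrt{2\Delta}$ whenever $|h(x,a)|\le\tau$.*

*(d) $\mu(\pi)-\hat{\mathbb E}[\hat Y\wedge\tau]\ge0$. If $\pi$ is covered, this difference is at most $\mathbb E(\tilde r^\pi-\tau/2)_++\tau\Delta$.*

*Proof.* Put $D=(\pi_{\rm ref}-\hat\rho)^2/(\pi_{\rm ref}+\hat\rho)$, so that $\Delta=\mathbb E\sum_aD$.

(a) Use $\pi_{\rm ref}g^2\le D$ and the identity $\pi_{\rm ref}-\hat\rho=2\pi_{\rm ref}g-D$.

(b) Let $s=\min\{\pi_{\rm ref},\hat\rho\}/\max\{\pi_{\rm ref},\hat\rho\}$. Since $(sy)\wedge\tau\ge s(y\wedge\tau)$, the two clipped values differ by at most $\tau(1-s)\le2\tau|g|$. This bound is trivial where $\hat\rho=0$. Now use (a).

(c) The difference is at most $\tau\sum_a|\pi_{\rm ref}-\hat\rho|$ in absolute value. By Cauchy–Schwarz, this is at most $\tau\sqrt{2\sum_aD}$.

(d) The difference equals $\mathbb E\sum_a\mathbb E[(\pi r-\tau\hat\rho)_+\,|\,x,a]$, which is nonnegative. For the upper bound, use

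$$(\pi r-\tau\hat\rho)_+\le(\pi r-\tau\pi_{\rm ref}/2)_++\tau(\pi_{\rm ref}/2-\hat\rho)_+.$$

Under coverage, the first term integrates to $\mathbb E(\tilde r^\pi-\tau/2)_+$. Where $\hat\rho<\pi_{\rm ref}/2$, we have $\pi_{\rm ref}/2-\hat\rho\le(\pi_{\rm ref}-\hat\rho)^2/(2\pi_{\rm ref})\le D$. ∎

**Lemma B.5 (Clipping a control variate).** *Let $y\in[0,\tau]$, and let $h$ and $A$ be integrable with $\mathbb E[h|x]=0$. Then $\bar h=[h]_\tau$ satisfies*

$$\operatorname{sd}(y-\bar h+\mathbb E[\bar h|x])\le\operatorname{sd}(y-h-A)+\sqrt{5\tau\,\mathbb E|A|}.$$

*Proof.* Assume the right side is finite. Write $y-h=c+R+A$ with $c$ constant and $\mathbb ER=0$, so that $\|R\|_2=\operatorname{sd}(y-h-A)$. For any variable $X$, let $X_0=\mathbb E[X|x]$ and $X_1=X-X_0$. Then

$$y_0-c=R_0+A_0,\qquad y_1-h=R_1+A_1.$$

Let $c'$ be the projection of $c$ onto $[0,\tau]$. Since $y_0\in[0,\tau]$ and $|y_1|\le\tau$,

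$$|y_0-c'|\le|R_0|+(|A_0|\wedge\tau),\qquad|y_1-\bar h|\le|R_1|+(|A_1|\wedge2\tau).$$

The variable of interest is $y_0+(y_1-\bar h)_1$, and its two summands are uncorrelated. Its variance is therefore at most

$$\Big(\|R_0\|_2+\sqrt{\tau\mathbb E|A|}\Big)^2+\Big(\|R_1\|_2+\sqrt{4\tau\mathbb E|A|}\Big)^2.$$

Conclude by the triangle inequality in $\mathbb R^2$ and $\|R_0\|_2^2+\|R_1\|_2^2=\|R\|_2^2$. ∎

**Lemma B.6 (Testing).** *Let $K\ge2$ and $\delta\le1/20$. Suppose that $\chi^2(P_k\|P_0)\le\kappa\le1/64$ for $k=1,\dots,K$, and that $n\kappa\le\ln(K/\delta)/64$. Then every estimator $\hat k$ has $P_k^n(\hat k\ne k)>2\delta$ for some $k$.*

*Proof.* If $K\ge1/\delta$, then $n\kappa\le(\ln K)/32$. Two applications of Cauchy–Schwarz give

$$\frac1K\sum_kP_k^n(\hat k=k)\le\frac1K\sum_k\sqrt{e^{n\kappa}P_0^n(\hat k=k)}\le\sqrt{e^{n\kappa}/K}<\frac12.$$

If $K<1/\delta$, then $n\kappa\le\ln(1/\delta)/32$. Since $\int(\sqrt{dP_k}-\sqrt{dP_0})^2\le\kappa$, the affinity $\int\sqrt{dP_1dP_2}$ is at least $1-2\kappa\ge e^{-4\kappa}$. Le Cam's inequality states that the two error probabilities of a test sum to at least half the squared affinity. Applied to $P_1^n$ and $P_2^n$, it shows that one of the errors is at least $\frac14e^{-8n\kappa}\ge\frac14\delta^{1/4}>2\delta$. ∎

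**Lemma B.7 (Mixtures).** *Let $P_1,\dots,P_I$ have likelihood ratios $\lambda_i$ with respect to $P$. Suppose that $\mathbb E_P[\lambda_i\lambda_{i'}]=1$ for $i\ne i'$ and that $\mathbb E_P[\lambda_i^2]=1+\kappa$. Then*

$$\chi^2\Big(\frac1I\sum_iP_i^n\,\Big\|\,P^n\Big)\le\frac{e^{n\kappa}-1}I.$$

*Proof.* The divergence equals $I^{-2}\sum_{i,i'}(\mathbb E_P[\lambda_i\lambda_{i'}])^n-1=((1+\kappa)^n-1)/I$. ∎

## Appendix C. Deferred Proof for Off-Policy Learning

**Proof of Theorem 4.1.** Let $Z^{\pi,\rho}=(\rho(a|x)+\beta\pi(a|x)r)/\pi_{\rm ref}(a|x)$. The maximizers of (4.1) are those of $\sum_t\ln Z_t^{\pi,\rho}$, and $\mathbb EZ^{\pi,\rho}\le1+\beta\mu(\pi)$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$, every pair satisfies

$$\frac1n\sum_t\ln Z_t^{\pi,\rho}\le\ln(1+\beta\mu(\pi))+\frac1n\ln\frac{2|\Pi||\mathcal B|}\delta.$$

Let $Y=\tilde r^{\pi^*}$ and $X=Z^{\pi^*,\pi_{\rm ref}}/(1+\beta\mu)=(1+\beta Y)/(1+\beta\mu)$. Since $\mathbb EX=1$,

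$$\ln\mathbb E[1/X]\le\mathbb E[1/X]-1=\mathbb E\left[\frac{(X-1)^2}X\right]=\frac{\beta^2}{1+\beta\mu}\,\mathbb E\left[\frac{(Y-\mu)^2}{1+\beta Y}\right]=:\kappa.$$

Markov's inequality for $\prod_t1/X_t$ gives $\frac1n\sum_t\ln X_t\ge-\kappa-\frac1n\ln(2/\delta)$ with probability at least $1-\delta/2$. Comparing the maximizer of (4.1) with the pair $(\pi^*,\pi_{\rm ref})$, we obtain

$$\frac{\beta(\mu-\mu(\hat\pi_\beta))}{1+\beta\mu}\le\ln\frac{1+\beta\mu}{1+\beta\mu(\hat\pi_\beta)}\le\kappa+\frac1n\ln\frac{4|\Pi||\mathcal B|}{\delta^2}.$$

The first inequality is $1-1/s\le\ln s$. Multiplying by $(1+\beta\mu)/\beta$ proves the theorem. ∎
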